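# Near-Tight Top-K Error Bounds for Stochastically Transitive Ranking with Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking in the Bradley-Terry-Luce (BTL) model withstands a semi-random adversary, who raises the sampling probabilities of chosen pairs above a base value $p$. We determine how much of this robustness remains under strong stochastic transitivity alone. Suppose that each sampled pair is compared a fixed number of times, and that the top $K$ of $n$ items lead the rest by a small gap $\Delta$ in average winning probability. Suppose also that $np\Delta^2\ge C\log n$, so that uniform sampling permits exact recovery. For $np^4\Delta^2\le1$, we show that the minimax number of wrongly selected items against the adversary is $\min\{K,n-K,(np^4\Delta^2)^{-1/3}\}$, up to a factor $O(\log^{1/3}n)$ and an additive constant. We also find the rate, up to a logarithmic factor, when the adversary's probabilities are capped. Finally, when $np\Delta^2\ge C\log^{18}n$, we attain the uncapped rate in polynomial time up to a factor $\Delta^{-1}\operatorname{polylog}n$. The algorithm inserts fake edges before it reweights the graph.

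## 1 Introduction

Selecting the best $K$ items from noisy pairwise comparisons is a basic task in sports, recommendation and the evaluation of language models. When every pair is sampled with the same probability $p$, the spectral method is optimal in the BTL model [5]. Real schedules are uneven, which motivates the semi-random model of Lee, Makur and Singh [1]. There an adversary may raise the sampling probability of any pair, but the outcomes remain honest.

Two kinds of robustness are known. First, uniform sampling can be dropped if the BTL model is kept. On sufficiently dense graphs, reweighting restores the entrywise accuracy of the spectral method [1], and even the unweighted method loses only logarithmic factors [3]. Second, the BTL model can be dropped if uniform sampling is kept, because counting wins is then optimal [4].

We ask whether the results of [1] can be improved so that both assumptions are dropped. We retain only strong stochastic transitivity (SST): a better item does at least as well against every opponent. The adversary can then force polynomially many errors on every estimator, and we find the exponent. For example, take $p=n^{-1/2}$, $K=\lfloor n/2\rfloor$, one comparison per sampled pair, and a small constant gap. Either assumption alone allows exact recovery. With neither, the optimal number of errors is $n^{1/3+o(1)}$.

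### 1.1 Contributions

The following results concern SST models with $np\Delta^2\ge C\log n$.

- For small $\Delta$ and a fixed number of comparisons per pair, we prove a lower bound on the top-$K$ error of every estimator (Theorem 1). It can be polynomial in $n$ even if the adversary may only double probabilities.
- We match this bound up to a logarithmic factor and an additive constant, using exhaustive search (Theorem 2).
- For $np\Delta^2\ge C\log^{18}n$ and $np^4\Delta^2\le1$, we give a polynomial-time algorithm (Theorem 3). For constant $\Delta$, it attains the optimal exponent against the adversary of [1].

### 1.2 Related Work

Yang, Chen, Orecchia and Ma [2] introduced monotone adversaries to BTL ranking and analyzed a reweighted maximum likelihood estimator. Lee, Makur and Singh [1] treated the spectral method. Yang and Ma [3] removed the need for reweighting. For bounded dynamic range, their bound gives exact recovery once $np\Delta^2\ge C\log^3n$. All three papers assume the BTL model.

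Estimation under SST is studied in [6]. Shah and Wainwright [4] give sharp thresholds for exact and approximate top-$K$ recovery under uniform sampling, where no errors are forced in our regime. Pananjady et al. [7] contrast worst-case and random assignments of items to a fixed graph. In community detection, a monotone adversary is known to shift the information-theoretic threshold [9]. We know of no earlier rate for the number of top-$K$ errors under SST and semi-random sampling.

Several ingredients are borrowed. Chen et al. [8] embed a pair of ordered rows in an SST matrix to prove lower bounds. The difficulty caused by unknown sampling probabilities goes back to Robins and Ritov [10]. Spectral reweighting is used in [1, 2, 11]. Our ordering step combines a dyadic decomposition of order matrices, as in [12], with feedback arc set rounding [14, 15]. A different semi-random feedback arc set problem is studied in [13].

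### 1.3 Notation

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, $\mathbf 1_S$ for the indicator vector of $S$, and $x_+=\max\{x,0\}$. Positive constants $c,C$ may change between lines. They depend at most on the number $k$ of comparisons per pair.

## 2 Problem Formulation

### 2.1 Stochastically Transitive Model

Item $i\in[n]$ beats item $j$ with probability $M_{ij}=1-M_{ji}$. The matrix $M$ is *SST* if there is an ordering of the items such that $M_{il}\ge M_{jl}$ for all $l$ whenever $i$ precedes $j$. The score of $i$ is $\tau_i=\frac1n\sum_lM_{il}$.

For $1\le K<n$, let $\mathcal M(K,\Delta)$ be the set of SST matrices whose $K$th and $(K+1)$th largest scores differ by at least $\Delta>0$. Let $T$ be the set of the top $K$ items. The difference $g\in[0,1]^n$ between the rows ranked $K$ and $K+1$ satisfies
$$\sum_l g_l\ge n\Delta,\qquad M_{il}-M_{jl}\ge g_l\quad\text{for all } i\in T,\ j\notin T,\ l\in[n].\tag{1}$$

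### 2.2 Semi-Random Observation Graph Model

Fix $p$ and a cap $u$ with $0<2p\le u\le1$. The adversary knows $M$ and chooses $q_{ij}=q_{ji}\in[p,u]$. The model of [1] is the case $u=1$. Each pair becomes an edge independently with probability $q_{ij}$, and $A$ denotes the adjacency matrix. Each edge receives $k\ge1$ independent comparisons, of which $i$ wins a fraction $Y_{ij}$.

### 2.3 Top-K Estimation

An estimator knows $n,p,u,k,K,\Delta$, but not $M$ or $q$. It sees the graph and the outcomes and returns a set $\hat T$ of size $K$. The minimax error is
$$\mathrm{Err}=\inf_{\hat T}\ \sup_{M\in\mathcal M(K,\Delta),\,q}\ \mathbb E|\hat T\setminus T|.$$
Throughout, we assume for a sufficiently large constant $C_0$ that
$$np\Delta^2\ge C_0\log n.\tag{2}$$
Under (2) and uniform sampling, counting wins recovers $T$ with probability at least $1-n^{-14}$ [4, Theorem 1].

## 3 Main Results on Minimax Error

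Define
$$\xi=\frac1{np^4\Delta^2},\qquad \Psi(x)=\min\{K,\ n-K,\ u^2x,\ x^{1/3}\}.$$

**Theorem 1 (Lower Bound for All Estimators).** *For each $k$ there are constants $c,\Delta_0>0$ such that, if (2) holds and $\Delta\le\Delta_0$, then*
$$\mathrm{Err}\ge c\,\Psi(\xi)-1.$$

**Theorem 2 (Upper Bound).** *Under (2), there is an estimator such that, for every $M\in\mathcal M(K,\Delta)$ and every adversary, with probability at least $1-n^{-5}$,*
$$|\hat T\setminus T|\le C\,\Psi(\xi\log n).$$

These theorems are proved in Appendices A and B. The ratio $\Psi(\xi\log n)/\Psi(\xi)$ is at most $\log n$. It is at most $\log^{1/3}n$ when $u=1$ and $\xi\ge1$. Substituting $p=n^{-\beta}$ gives the exact exponents.

**Corollary 1 (Error Exponents).** *Fix $k$, $\beta$ and $\Delta\le\Delta_0$. Let $K=\lfloor n/2\rfloor$ and $p=n^{-\beta}$.*

- *If $u=1$ and $1/4<\beta<1$, then $\mathrm{Err}=n^{(4\beta-1)/3+o(1)}$.*
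- *If $u=2p$ and $1/2<\beta<1$, then $\mathrm{Err}=n^{2\beta-1+o(1)}$.*

The cube root has a simple explanation. Consider $m$ items near the boundary of $T$. The adversary can cancel all information from opponents that meet only one of them. About $n(mp)^2$ opponents still meet two of them, and each gives a signal of order $\Delta$. The adversary hides these among order $n$ opponents that also meet two but give no signal. Learning $m$ labels then requires $(nm^2p^2\Delta)^2/n\gtrsim m$, that is, $m^3\gtrsim\xi$.

## 4 Main Results on Padded Reweighting

Suppose that we reweight the graph to resemble an Erdős–Rényi graph of density $p$ in operator norm. This leaves about $1/p$ rows uncontrolled, which is much more than $\xi^{1/3}=p^{-1}(np\Delta^2)^{-1/3}$. We therefore pad the graph with fake random edges up to a density $\bar p\ge p$, reweight it, and then delete the fake edges. The reweighting cannot tell a fake edge from a real random edge, so the real edges keep their share of the weight.

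### 4.1 Algorithm Overview

For large constants $c_1,c_2,c_3$, chosen in this order, set
$$L=\lceil\log_2n\rceil,\qquad R=40L^2,\qquad \bar p=\frac{\xi^{-1/3}}{c_3L^6},$$
$$\eta=c_1\sqrt{n\bar pL},\qquad \Gamma=\frac{n\Delta}{4R(L+1)},\qquad m_0=\frac{32\eta^2}{\bar p^2\Gamma}.$$

Orient each pair at random, so that exactly one of the entries $(i,l)$ and $(l,i)$ is *allowed*. Assign each item independently and uniformly to one of $R$ groups. Round $r$ takes an active set $\mathcal C$ of size $N$ and reads only the allowed entries of $\mathcal C\times J$, where $J$ is the $r$th group. Different rounds thus read different pairs. Within a round, put
$$\nu=N\bar p\eta,\qquad\theta=c_2\nu L^4,\qquad b=\lfloor N/(10L)\rfloor.$$

**Step 1 (pad and reweight).** Mark each allowed, unobserved entry as fake, independently with probability $(\bar p-p)/(1-p)$. Find $W\in[0,1]^{\mathcal C\times J}$, supported on the allowed entries that are observed or fake, such that
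$$\max_i\sum_lW_{il}\le2n\bar p,\qquad\max_l\sum_iW_{il}\le2N\bar p,\qquad\Big\|W-\frac{\bar p}2\mathbf 1\mathbf 1^\top\Big\|\le\eta.\tag{3}$$
The solver is given only this support and is not told which entries are fake. If (3) is infeasible, stop with an arbitrary answer. Otherwise put $w_{il}=W_{il}A_{il}$.

**Step 2 (compare through common opponents).** Assign each $l\in J$ independently and uniformly to one of the parts $J_0,\dots,J_L$. For $i,j\in\mathcal C$, let
$$(X_t)_{ij}=\sum_{l\in J_t}w_{il}w_{jl}(Y_{il}-Y_{jl}).$$

**Step 3 (order).** Maximize $\langle X_L,Q\rangle$ over antisymmetric $Q$ satisfying
$$|Q_{ij}|\le1,\qquad Q_{ij}+Q_{jh}+Q_{hi}\le1,\qquad\|Q\|_*\le NL.\tag{4}$$
Put $d_{ij}=(1-Q_{ij})/2$. Among antisymmetric $\hat Z$ with $\|\hat Z-X_L\|\le\nu$, minimize $\sum_{i\ne j}(\hat Z_{ij})_+d_{ij}$. Order $\mathcal C$ by applying Fact 3 of Appendix C to the weights $(\hat Z_{ij})_+$.

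**Step 4 (filter).** Let $I_0,\dots,I_{L-1}$ be consecutive blocks of $b$ items, starting from the bottom of this order. Let $D_L$ contain the remaining items. For $t=L-1,\dots,0$, define
$$D_t=\Big\{i\in I_t:\ \sum_{j\in D_{t+1}}(\hat Z_{ij})_+\le\theta\ \text{ and }\sum_{j\in D_{t+1}}(X_t-\hat Z)_{ij}\le\theta\Big\}.\tag{5}$$

**Outer loop.** Start with $\mathcal C=[n]$. Let $K'$ denote $K$ minus the number of items accepted so far. While $N\ge30Rm_0$, and for at most $R$ rounds, do the following.

- If $K'\le N/2$, run a round, reject $D_0$ and remove it from $\mathcal C$.
- Otherwise, run a round with $1-Y$ in place of $Y$, accept $D_0$ and remove it from $\mathcal C$.

Finally, accept any $K'$ active items and return the accepted set.

The optimization problems are convex and of polynomial size. The constants leave enough slack to solve them to inverse polynomial accuracy.

### 4.2 Error Bound

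**Theorem 3 (Error Bound in Polynomial Time).** *Suppose that $\xi\ge1$ and that $np\Delta^2\ge C\log^{18}n$ for a sufficiently large $C$. For every $M\in\mathcal M(K,\Delta)$ and every adversary, with probability at least $1-n^{-5}$, the algorithm satisfies*
$$|\hat T\setminus T|\le C\,\Delta^{-1}\xi^{1/3}\log^{12}n.$$

Theorem 3 is proved in Appendix C. In particular, the first exponent of Corollary 1 is attained in polynomial time.

## 5 Conclusion

The robustness established in [1–3] does not extend from BTL to SST. We have determined the resulting number of top-$K$ errors up to logarithmic factors. Our lower bound treats $k$ as fixed and uses many evenly matched items. It remains open to close the logarithmic gap, to remove the factor $\Delta^{-1}$ from Theorem 3, and to attain the capped rate in polynomial time.

## A Proof of Theorem 1

Replacing $M$ by $M^\top$ and sets by their complements exchanges $K$ and $n-K$ and preserves the loss. We may therefore assume $K\le n/2$. Let $m=\lfloor c_0\Psi(\xi)\rfloor$ for a small constant $c_0\le1/2$. The claim is trivial if $m=0$. Otherwise, (2) gives $2mp\le(np\Delta^2)^{-1/3}\le1$, so
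$$v=\min\{u,1/(2m)\}\in[p,u].$$

**The matrices.** Divide the items into $K-m$ *leaders*, $2m$ *candidates* arranged in $m$ pairs, and a *field* of $n-K-m\ge n/4$ items. Independently in each pair, give a uniformly chosen member the sign $\sigma_i=1$ and the other the sign $-1$.

Comparisons within each of the three classes are fair. A leader beats a non-leader with probability $7/8$. Each field item $l$ has a type. For a parameter $\mu\le1/8$, candidate $i$ beats $l$ with probability
$$M_{il}=\begin{cases}3/4+\sigma_i\mu,&\text{type }*,\\ z_t=1/2+t/(8k),&\text{type }t\in\{0,\dots,k\},\\ 1/2,&\text{null type}.\end{cases}$$

List the leaders, the positive candidates, the negative candidates, and then the field in the type order null, $0,\dots,k,*$. Since $1/2\le z_t\le5/8\le3/4-\mu$ and $3/4+\mu\le7/8$, the rows decrease entrywise along this list. Thus $M$ is SST. The first $K$ items form the set $T_\sigma$ of leaders and positive candidates. The gap after them is $2\mu n_*/n$, where $n_*$ counts the items of type $*$.

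**The adversary.** Let $\phi_z$ be the law on $\{0,1\}^k$ of $k$ independent Bernoulli$(z)$ trials. Each $\phi_z(y)$ is a polynomial in $z$ of degree at most $k$. Hence $\phi_z=\sum_t\ell_t(z)\phi_{z_t}$, where the $\ell_t$ are the Lagrange polynomials for $z_0,\dots,z_k$. For $s=\pm1$, it follows that
$$\phi_{3/4+s\mu}=\bar\phi+s\mu\sum_ta_t\phi_{z_t},\qquad a_t=\frac{\ell_t(3/4+\mu)-\ell_t(3/4-\mu)}{2\mu},\tag{6}$$
where $\bar\phi$ does not depend on $s$. The mean value theorem gives $|a_t|\le C$.

Put $\kappa=1/(2(k+2)e^4)$ and $\mu=4\Delta/\kappa$. Choose $\Delta_0$ so that $\mu\le1/8$ and $\mu|a_t|\le1/2$.

Let $\omega=p/(1-p)\le2p$. The adversary samples a candidate of sign $s$ against a field item of non-null type $\alpha$ with odds $\omega_\alpha(s)$, where
$$\omega_*(s)=\omega,\qquad\omega_t(s)=\omega\,(3/2-s\mu a_t).$$
These odds lie in $[\omega,2\omega]$, so the probabilities lie in $[p,2p]$. Candidates are sampled against null items with probability $v$. All other pairs have probability $p$.

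Draw the types independently, giving each non-null type $\alpha$ the probability
$$\kappa\prod_{i\text{ candidate}}(1+\omega_\alpha(\sigma_i))\le\kappa e^{8mp}\le\kappa e^4.$$
This does not depend on $\sigma$, because exactly $m$ signs are positive. The null type receives the remaining probability $\gamma\ge1/2$.

Type $*$ has probability at least $\kappa$. By the Chernoff bound, $n_*\ge\kappa n/8$ except with probability $e^{-\kappa n/32}$. On this event, $M\in\mathcal M(K,\Delta)$ and $T=T_\sigma$.

**The law of the data.** The *record* of a field item consists of the set $S$ of candidates that it meets and the outcomes $y=(y_i)_{i\in S}$. Given $\sigma$, the records are independent with law
$$P_\sigma(S,y)=\kappa\sum_{\alpha\text{ non-null}}\ \prod_{i\in S}f_\alpha(\sigma_i,y_i)+\gamma\,v^{|S|}(1-v)^{2m-|S|}2^{-k|S|},\tag{7}$$
where $f_*(s,\cdot)=\omega\phi_{3/4+s\mu}$ and $f_t(s,\cdot)=\omega_t(s)\phi_{z_t}$. The rest of the data is independent of the signs and the records.

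By (6), the sum $\sum_\alpha f_\alpha(s,\cdot)$ does not depend on $s$. Therefore $P_\sigma(S,y)$ does not depend on $\sigma$ when $|S|\le1$.

Let $\sigma'$ be obtained by exchanging the signs in one pair. Then $P_\sigma$ and $P_{\sigma'}$ can differ only if $S$ meets that pair and has size $h\ge2$. There are at most $2(2m)^{h-1}/(h-1)!$ such sets of size $h$, each with $2^{kh}$ outcomes.

We have $0\le f_\alpha\le4p$ and $|f_\alpha(1,\cdot)-f_\alpha(-1,\cdot)|\le C\mu p$. At most two factors change in each product in (7). Since $(1-v)^{2m}\ge1/4$, we obtain
$$|P_\sigma-P_{\sigma'}|(S,y)\le C\mu(4p)^h,\qquad P_{\sigma'}(S,y)\ge\tfrac18(v/2^k)^h.$$
Put $\zeta=4^{k+2}\cdot2mp^2/v$, which is at most $4^{k+2}$. Summing over records gives
$$\chi^2(P_\sigma\|P_{\sigma'})\le\frac{C\mu^2}m\sum_{h\ge2}\frac{\zeta^h}{(h-1)!}\le\frac{C\Delta^2mp^4}{v^2}.$$
The Kullback–Leibler divergence between the two laws of the full data is therefore at most
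$$\frac{Cn\Delta^2mp^4}{v^2}=\frac C\xi\max\Big\{\frac m{u^2},\,4m^3\Big\}\le4Cc_0.$$
For small $c_0$ this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

**Counting errors.** We finish with Assouad's argument. In each pair, guess that the first member is positive exactly when it belongs to $\hat T$. Conditional on the signs of the other pairs, this guess is wrong with probability at least $1/4$. Each wrong guess contributes an element to the symmetric difference of $\hat T$ and $T_\sigma$. Both sets have size $K$, so $\mathbb E|\hat T\setminus T_\sigma|\ge m/8$.

The event $n_*<\kappa n/8$ contributes at most $ne^{-\kappa n/32}$ to this expectation. This is at most $1/2$, because (2) forces $n$ to be large. Hence $\mathrm{Err}\ge m/8-1/2\ge c_0\Psi(\xi)/8-1$. □

## B Proof of Theorem 2

We use the following standard bounds here and in Appendix C.

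**Fact 1 (Chernoff Bounds).** *Let $F$ be a sum of independent variables in $[0,a]$. If $\mathbb EF\ge\lambda$, then $\mathbb P(F\le\lambda/2)\le e^{-\lambda/(8a)}$. If $\mathbb EF\le\lambda$, then $\mathbb P(F\ge2\lambda)\le e^{-\lambda/(3a)}$.*

With $C_1=9\cdot1024$, let
$$m=\big\lceil C_1\min\{u^2\xi\log n,\ (\xi\log n)^{1/3}\}\big\rceil.$$
For large $C_0$, condition (2) gives $m\le1+1/(2p)\le1/p$ and $4m\le n\Delta$. Put $s=\min\{1,mu\}\ge mp$. The choice of $m$ ensures that
$$E:=\frac{n\Delta^2(mp)^4}{s^2}=\frac m\xi\max\Big\{m^3,\frac m{u^2}\Big\}\ge C_1m\log n.$$
Note also that $ns^2\ge n\Delta(mp)^2\ge E$.

For disjoint sets $U,V$ of size $m$, let $\Lambda$ be the set of items outside $U\cup V$ that have a neighbor in both. For $l\in\Lambda$, let $i(l)$ and $j(l)$ be its neighbors of smallest index in $U$ and $V$. Define
$$F(U,V)=\sum_{l\in\Lambda}\big(Y_{i(l),l}-Y_{j(l),l}\big)=-F(V,U).$$
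Call a set $S$ of size $K$ *consistent* if $F(U,V)>0$ for all $m$-subsets $U\subseteq S$ and $V\subseteq[n]\setminus S$. The estimator returns any consistent set, or an arbitrary set if there is none.

Fix $U\subseteq T$ and $V\subseteq[n]\setminus T$. For $l\notin U\cup V$, the events $\{l\in\Lambda\}$ are independent. Their probabilities lie between $(1-(1-p)^m)^2\ge(mp)^2/4$ and $s^2$. By (1) and Fact 1, except with probability $2e^{-E/64}$,
$$G:=\sum_{l\in\Lambda}g_l\ge\frac{n\Delta(mp)^2}{16},\qquad|\Lambda|\le2ns^2.$$

Given such a graph, $F(U,V)$ is a sum of $|\Lambda|$ independent variables in $[-1,1]$, and its mean is at least $G$ by (1). Hoeffding's inequality gives
$$\mathbb P(F(U,V)\le0\mid A)\le e^{-G^2/(2|\Lambda|)}\le e^{-E/1024}\le n^{-9m}.$$
There are at most $n^{2m}$ choices of $(U,V)$. Thus $T$ is consistent with probability at least $1-3n^{-7m}\ge1-n^{-5}$.

Suppose that $T$ and $\hat T$ are both consistent and that $|\hat T\setminus T|\ge m$. Choose $m$-subsets $U\subseteq T\setminus\hat T$ and $V\subseteq\hat T\setminus T$. Then $F(U,V)$ and $F(V,U)$ are both positive, a contradiction. Hence $|\hat T\setminus T|\le m-1$. The bound $|\hat T\setminus T|\le\min\{K,n-K\}$ always holds. □

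## C Proof of Theorem 3

We need two published results.

**Fact 2 (Matrix Bernstein Inequality [16]).** *Let $B_l$ be independent centered matrices with at most $n$ rows and columns, and let $\|B_l\|\le a$. Suppose that $\sum_l\mathbb EB_lB_l^\top$ and $\sum_l\mathbb EB_l^\top B_l$ have norm at most $s^2$. Then $\|\sum_lB_l\|\le C(s\sqrt{\log n}+a\log n)$ with probability at least $1-n^{-10}$.*

**Fact 3 (Feedback Arc Set Rounding [14, 15]).** *Consider a digraph on $N$ vertices with arc weights $a_{ij}\ge0$. Suppose that the lengths $d_{ij}\ge0$ give every directed cycle length at least one. In polynomial time, one can find an ordering with*
$$\sum_{i\text{ below }j}a_{ij}\le C\log^2N\sum_{i\ne j}a_{ij}d_{ij}.$$

The hypotheses of the theorem give $p\le\bar p\le1$ and $m_0=\Theta(L^4/(\bar p\Delta))$. They also make $n\bar p$, $\Gamma$ and, in every round, $N\bar p$ larger than any required constant multiple of $L$. Moreover, $b\ge N/(20L)\ge8m_0$.

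Let $\Pi$ be the indicator matrix of the allowed entries. By Facts 1 and 2, with probability $1-O(n^{-8})$,
$$\|\Pi-\tfrac12\mathbf 1\mathbf 1^\top\|\le C\sqrt{nL},\qquad\sum_{l\in J}g_l\ge\frac{n\Delta}{2R}\quad\text{for every group }J.\tag{8}$$
Fix such an orientation and grouping. To analyze a round, condition also on all earlier rounds. This fixes $\mathcal C$ and leaves the law of the current entries unchanged.

Let $Z_t$ be $X_t$ with $M$ in place of $Y$. The next three lemmas are proved in Sections C.1–C.3.

**Lemma 1 (Concentration).** *With probability $1-O(n^{-8})$, the program (3) is feasible and, for all $t$,*
$$\sum_{l\in J_t}g_l\ge\Gamma,\qquad\|X_t-Z_t\|\le\nu,\qquad\|X_t-X_L\|\le\nu.$$
*On the same event, $\|(X_t-Z_t)\mathbf 1_{D_{t+1}}\|_\infty\le\nu$ for all $t<L$.*

**Lemma 2 (Signal After Padding).** *With probability $1-O(n^{-8})$, the following holds for all $t<L$. If $V=D_{t+1}\setminus T$ has size at least $b/4$, then all but at most $m_0$ items $i\in T\cap\mathcal C$ satisfy $(Z_t\mathbf 1_V)_i\ge4\theta$.*

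**Lemma 3 (Accuracy of One Round).** *On the events of Lemmas 1 and 2, $|D_0|\ge b/2$. If also $|\mathcal C\setminus T|\ge0.4N$, then $|D_0\cap T|\le3m_0$.*

For an accepting round, the same lemmas apply to $1-M$ and $[n]\setminus T$, with the same vector $g$. By a union bound, all these events hold in all rounds with probability at least $1-n^{-5}$.

We show by induction that each round makes at most $3m_0$ wrong decisions. Before a round, $K'$ differs from $|T\cap\mathcal C|$ by at most the number of earlier wrong decisions. That number is at most $3Rm_0\le N/10$. If $K'\le N/2$, then $|\mathcal C\setminus T|\ge0.4N$, and otherwise $|\mathcal C\cap T|\ge0.4N$. In both cases Lemma 3 applies.

The bounds $0\le K'\le N$ are preserved, because $|D_0|\le N/2$. Each round removes at least a fraction $1/(40L)$ of the active set. Hence $N<30Rm_0$ after at most $R$ rounds, and
$$|\hat T\setminus T|\le33Rm_0\le\frac{CL^6}{\bar p\Delta}\le C\Delta^{-1}\xi^{1/3}\log^{12}n.\qquad\square$$

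### C.1 Proof of Lemma 1

On each allowed entry, take independent Bernoulli variables $A^0,A^1,A^2$ with respective means
$$p,\qquad\frac{q_{il}-p}{1-p},\qquad\frac{\bar p-p}{1-p}.$$
We can realize the observed entries as $A^0\vee A^1$ and the padded support as $H\vee A^1$, where $H=A^0\vee A^2$.

The allowed entries of $H$ are independent Bernoulli$(\bar p)$ variables. By Fact 1, $H$ satisfies the row and column bounds in (3). By Fact 2, $\|H-\bar p\,\Pi_{\mathcal C\times J}\|\le C\sqrt{n\bar pL}$. Together with (8), this shows that $W=H$ is feasible for large $c_1$. The bound on $\sum_{l\in J_t}g_l$ follows from (8) and Fact 1.

Each of $X_t-Z_t$ and $X_t-X_L$ is a sum over $l$ of antisymmetric matrices $B_l$ with $|(B_l)_{ij}|\le2W_{il}W_{jl}$. For the first difference, the summands are independent and centered given $w$, $W$ and the parts. For the second, they are independent and centered given $w$, $W$ and the outcomes, since $l$ is equally likely to join $J_t$ or $J_L$.

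By (3), $\|B_l\|\le4N\bar p$, and every absolute row sum of $\sum_lB_lB_l^\top$ is at most $4(2n\bar p)(2N\bar p)^2$. Fact 2 gives both norm bounds.

Finally, $D_{t+1}$ does not depend on the outcomes in $J_t$. Condition on everything except those outcomes. Then $((X_t-Z_t)\mathbf 1_{D_{t+1}})_i$ is a sum of independent centered terms bounded by $4N\bar pW_{il}$. Since $\sum_lW_{il}^2\le2n\bar p$, Hoeffding's inequality and a union bound give the last claim. □

### C.2 Proof of Lemma 2

Condition on $H$, $A^1$, the parts, and all data in $J_{t+1},\dots,J_L$. This fixes $W$ and $V$. By Lemma 1, we may assume that (3) holds and that $\sum_{l\in J_t}g_l\ge\Gamma$.

On the support of $W$, the variables $A_{il}$ with $l\in J_t$ remain independent. Each has mean $1$ if $A^1_{il}=1$ and mean $p/\bar p$ otherwise. This is where we use that the solver sees only $H\vee A^1$.

Let
$$\Lambda=\Big\{l\in J_t:\ \sum_{j\in V}W_{jl}\ge\bar p|V|/4\Big\}.$$
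Apply the norm bound in (3) to $\mathbf 1_V$. Since $|V|\ge b/4\ge m_0$, we get
$$|J_t\setminus\Lambda|\le\frac{16\eta^2}{\bar p^2|V|}\le\frac\Gamma2.$$
Let $y$ equal $g$ on $\Lambda$ and zero elsewhere. Then $\|y\|_1\ge\Gamma/2$ and $\|y\|_2^2\le\|y\|_1$. Applying the same norm bound to $y$ shows that the number of rows with $(Wy)_i<\bar p\|y\|_1/4$ is at most
$$\frac{16\eta^2\|y\|_2^2}{\bar p^2\|y\|_1^2}\le m_0.$$

For any other $i\in T\cap\mathcal C$, inequality (1) gives
$$(Z_t\mathbf 1_V)_i\ge\sum_{l\in\Lambda}g_lW_{il}A_{il}\sum_{j\in V}W_{jl}A_{jl}.$$
The terms indexed by $l$ are independent and lie in $[0,2N\bar p]$. Since $i\notin V$, their total mean is at least
$$\Big(\frac p{\bar p}\Big)^2\cdot\frac{\bar p|V|}4\cdot\frac{\bar p\,\Gamma}8\ge\frac{cNnp^2\Delta}{L^4}.$$
On the other hand, the definitions give $\theta=c_1c_2c_3^{-3/2}Nnp^2\Delta/L^{9/2}$. For large $c_3$, the mean is therefore at least $8\theta$.

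By Fact 1, the sum falls below $4\theta$ with probability at most $e^{-\theta/(2N\bar p)}\le n^{-10}$. A union bound over $i$ and $t$ completes the proof. □

### C.3 Proof of Lemma 3

**The ordering.** Let $Q^*$ be the antisymmetric matrix with $Q^*_{ij}=1$ whenever $i$ precedes $j$ in the SST order. Halve the ordered set $\mathcal C$ recursively. A split into an upper half $U$ and a lower half $V$ contributes $\mathbf 1_U\mathbf 1_V^\top-\mathbf 1_V\mathbf 1_U^\top$ to $Q^*$. This matrix has nuclear norm $2\sqrt{|U||V|}\le|U|+|V|$. There are at most $L$ levels, so $\|Q^*\|_*\le NL$ and $Q^*$ satisfies (4).

By SST, $(Z_L)_{ij}\ge0$ whenever $i$ precedes $j$. The optimality of $Q$ gives
$$\sum_{i\ne j}((Z_L)_{ij})_+d_{ij}=\tfrac14\langle Z_L,Q^*-Q\rangle\le\tfrac14\langle Z_L-X_L,Q^*-Q\rangle\le\tfrac12\nu NL.$$
Since $Z_L$ is feasible in the second program of Step 3, the same bound holds with $\hat Z$ in place of $Z_L$ on the left.

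By (4), the lengths $d$ satisfy the triangle inequality and $d_{ij}+d_{ji}=1$. Every directed cycle thus has length at least one, and Fact 3 yields
$$\sum_{i\text{ below }j}(\hat Z_{ij})_+\le C\nu NL^3.\tag{9}$$

**The filter keeps half of each block.** By (9), at most $C\nu NL^3/\theta$ items of $I_t$ fail the first condition in (5). Since $\|X_t-\hat Z\|\le2\nu$, at most $4\nu^2N/\theta^2$ fail the second. For large $c_2$, both counts are at most $b/4$. Hence $|D_t|\ge b/2$.

**The filter removes top items.** Suppose that $|\mathcal C\setminus T|\ge0.4N$. Write $e_t=|D_t\cap T|$ and $\varepsilon=9\nu^2/\theta^2$. For large $c_2$, we have $\varepsilon N\le b/8$. We prove by downward induction that
$$|D_t\setminus T|\ge b/4\quad(t\le L),\qquad e_t\le m_0+\varepsilon e_{t+1}\quad(t<L).\tag{10}$$
The blocks contain at most $N/10$ items in total, so $|D_L\setminus T|\ge0.3N$.

Now let $t<L$ and $V=D_{t+1}\setminus T$, so that $|V|\ge b/4$. Let $U$ consist of the items $i\in D_t\cap T$ with $(Z_t\mathbf 1_V)_i\ge4\theta$. Lemma 2 gives $e_t\le|U|+m_0$. We decompose
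$$4\theta|U|\le\mathbf 1_U^\top Z_t\mathbf 1_V=\underbrace{\mathbf 1_U^\top\hat Z\mathbf 1_V}_{F_1}+\underbrace{\mathbf 1_U^\top(Z_t-\hat Z)\mathbf 1_{D_{t+1}}}_{F_2}-\underbrace{\mathbf 1_U^\top(Z_t-\hat Z)\mathbf 1_{D_{t+1}\cap T}}_{F_3}.$$

The first condition in (5) gives $F_1\le\theta|U|$. The second condition and Lemma 1 give $F_2\le(\theta+\nu)|U|\le2\theta|U|$. Since $\|Z_t-\hat Z\|\le3\nu$, we have $|F_3|\le3\nu\sqrt{|U|e_{t+1}}$.

Combining these bounds gives $|U|\le\varepsilon e_{t+1}$. Thus $e_t\le m_0+\varepsilon e_{t+1}\le b/4$, and so $|D_t\setminus T|\ge b/4$. This proves (10).

Iterating (10) with $\varepsilon\le1/2$ gives $e_0\le2m_0+2^{-L}N\le3m_0$. □
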